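\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newenvironment{Proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{One restricted eigenvalue condition for Lasso and Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bounds of Lasso and Group Lasso are proved under different restricted eigenvalue (RE) conditions. We ask how these conditions are related for a fixed $n\times p$ design and a typical partition of its columns. For groups of size at most $\log(p/k)$, we show that the group condition of order $k$ is equivalent, up to constants, to an RE condition on an explicit cone which involves no groups. This cone moves from that of Lasso to that of Slope as the groups grow. The main step is a version of Gordon's theorem for deterministic designs: if a design with normalized columns satisfies the RE condition of Slope at order $k$, then after a random signed permutation of its columns it satisfies the RE condition on any given cone of squared Gaussian width up to order $k\log(p/k)$. This threshold is optimal. As a consequence, for most partitions, Group Lasso attains its rate with no group-specific assumption on the design whenever this rate is sufficiently below that of Lasso.
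\end{abstract}

\section{Introduction}

We observe $y=X\beta^*+\epsilon$, where $X\in\R^{n\times p}$ is deterministic and the entries of $\epsilon$ are independent, with $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. The columns are partitioned into $G$ groups of sizes $n_1,\ldots,n_G$. Writing $\|\beta\|_{2,1}=\sum_g\|\beta_g\|_2$, a Group Lasso estimator is any solution of
\begin{equation}\label{group-problem}
\min_{\beta\in\R^p}\ \frac1n\|y-X\beta\|_2^2+\lambda_G\|\beta\|_{2,1}.
\end{equation}
Lasso is the case of groups of size one. Suppose that $\beta^*$ has $k^*$ non-zeros, which lie in at most $s^*$ groups, and let $m_0$ be the total size of the $s^*$ largest groups. Dedieu \cite{dedieu} proves squared L2 error bounds of order
$$\frac{k^*\log(p/k^*)}{n}\ \text{ for Lasso},\qquad \frac{s^*\log(G/s^*)+m_0}{n}\ \text{ for Group Lasso},$$
where $m_0$ is bounded by $\gamma m^*$ in his notation. He then ranks the estimators by comparing the two rates.

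The two bounds have different hypotheses. The second one needs an RE condition on a group cone, and a bound on the operator norm of every group. So a design on which Lasso works might not let Group Lasso reach its smaller rate. A partition chosen against the design can certainly cause this. Our question is about all the other partitions: \emph{what must a fixed design satisfy for the Group Lasso bound to hold for a typical partition, and is the Lasso condition enough?}

\paragraph{Existing work on design conditions}
RE conditions were introduced in \cite{brt}, extended to groups in \cite{lounici}, and extended to the sorted L1 norm of Slope in \cite{blt}. Huang and Zhang \cite{hz} showed that group conditions need fewer samples when the design is random. For a fixed design, the only comparison we know comes from the Cauchy--Schwarz inequality: the Lasso condition of order $k$ gives the group condition when $m_0\lesssim k$. The rates suggest the larger range $m_0\lesssim k\log(p/k)$, and this logarithm is the whole gain from using groups. Random sets of columns or blocks are studied in \cite{tropp,bdc} under coherence and spectral norm assumptions, for sets of at most $O(n/\log p)$ columns.

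The closest results concern random column signs. Krahmer and Ward \cite{kw} showed that these turn a restricted isometry into a Johnson--Lindenstrauss map. Under multiscale restricted isometry assumptions, this was extended to arbitrary sets in \cite{ors,mendelson,bm}. These conclusions are two-sided, but reaching squared Gaussian width $r$ with exponentially high probability takes a restricted isometry of order $r$, hence $n\gtrsim r\log(p/r)$. A Gaussian design only needs $n\asymp r$ \cite{gordon}. Embeddings of optimal size are also known for other specific ensembles, for instance with independent sub-Gaussian columns \cite{pv} or, in a restricted range, randomly permuted orthogonal products \cite{chiclana}.

\bigskip
\noindent{\bf What this paper is about:} We show that the Lasso condition is not enough, and we identify the condition that is. Theorem \ref{transfer} proves that one RE condition, which can hold with $n\asymp k\log(p/k)$ rows, implies the RE condition on every randomly permuted cone of squared width $\lesssim k\log(p/k)$. The only upper bound it needs on $X$ is the normalization of the columns. Theorem \ref{equivalence} characterizes the group RE condition for typical partitions into groups of at most logarithmic size. Theorem \ref{main} derives the Group Lasso bound for arbitrary group sizes, with no assumption on the operator norms of the groups.

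\section{Statistical analysis}

The letters $c,C$ denote positive absolute constants, which may change between occurrences. Throughout, $k$ is an integer with $1\le k\le p/2$, and
$$L=\log(2p/k),\qquad r=kL.$$
The Gaussian width of a bounded set is $w(T)=\E\sup_{h\in T}|\langle\xi,h\rangle|$, where $\xi$ is a standard Gaussian vector. We write $\Pi$ for a uniformly random signed permutation matrix of size $p$.

\subsection{L2 bound on the columns}

\begin{asu}\label{asu-col}
Every column of $X$ has L2 norm at most $\sqrt n$.
\end{asu}
This is the normalization used for Lasso in \cite{dedieu}. We do not use its group counterpart $\|X_g\|_{\rm op}^2\le n$. That condition fails for every group of size at least two when, for example, $X^TX/n=(I+\mathbf{1}\mathbf{1}^T)/2$.

\subsection{Restricted eigenvalue conditions}

For $T\subset\R^p$, let $\kappa(T)=\inf_{h\in T\setminus\{0\}}\|Xh\|_2^2/(n\|h\|_2^2)$. The Lasso and Group Lasso cones are
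$$\Lambda(k)=\{h:\|h\|_1\le\sqrt k\|h\|_2\},\qquad \Omega(s)=\{h:\|h\|_{2,1}\le\sqrt s\|h\|_2\}.$$
They agree with the cones of \cite{dedieu} up to constants: for the parameter $\alpha=2$ of that paper, the union of its group cones of order $s$ lies between $\Omega(s/2)$ and $\Omega(16s)$, and likewise for Lasso.

Let $h_{(1)}\ge\cdots\ge h_{(p)}$ be the sorted absolute entries of $h$. Put $\lambda_j=\sqrt{\log(2p/j)}$ and $\|h\|_*=\sum_j\lambda_jh_{(j)}$. For $k\le m\le\infty$ we define
$$\Gamma(k,m)=\left\{h:\ \|h\|_*\le2\sqrt r\,\|h\|_2,\quad \|h\|_1\le\sqrt m\,\|h\|_2\right\}.$$

\begin{asu}\label{asu-re}
For some $3k\le m\le\infty$ and $\kappa\in(0,1]$, it holds that $\kappa(\Gamma(k,m))\ge\kappa$.
\end{asu}

Since $\lambda_j\le\sqrt L+\sqrt{\log_+(k/j)}$ and $\sum_{j\le k}\log(k/j)\le k$, we have
\begin{equation}\label{sorted}
\|h\|_*\le\sqrt L\,\|h\|_1+\sqrt k\,\|h\|_2 .
\end{equation}
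Hence $\Gamma(k,k)=\Lambda(k)$. At the other end, the L1 constraint is redundant for $m\ge6r$, and $\Gamma(k,\infty)$ is, up to constants, the cone used for Slope in \cite{blt}.

\subsection{From one cone to all cones}

\begin{theorem}\label{transfer}
Let Assumptions \ref{asu-col} and \ref{asu-re} hold. Let $T$ be a non-empty set of unit vectors with
$$w(T)^2\le c\,\kappa\,k\log(2p/k)\qquad\text{and}\qquad\sup_{h\in T}\|h\|_1^2\le c\,m .$$
Then $\kappa(\Pi T)\ge c\,\kappa$ with probability at least $1-e^{-cr}$.
\end{theorem}
The proof is in Appendix \ref{app-transfer}. For $m=\infty$ only the width of $T$ matters, as in Gordon's theorem. The hypothesis is then necessary as well, up to a change of order: the unit vectors of $\Gamma(k,\infty)$ form a set which is invariant under $\Pi$ and has squared width at most $36r$ (Lemma \ref{basic}).

Group cones are not invariant, but they also admit a converse.

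\begin{theorem}\label{equivalence}
Let Assumption \ref{asu-col} hold, let $\kappa\in(0,1]$ and $p\ge Ck/\kappa^2$. Consider the partitions into groups of a common size $d\le\log(2p/k)$, where $d$ divides $p$.
\begin{itemize}
\item If $\kappa(\Gamma(k,kd))\ge\kappa$ and $s$ is an integer with $1\le s\le c\kappa k$, then $\kappa(\Omega(s))\ge c\kappa$ for all but a fraction $e^{-cr}$ of the partitions.
\item If $\kappa(\Omega(200k))\ge\kappa$ for more than a fraction $2e^{-r}$ of the partitions, then $\kappa(\Gamma(k,kd))\ge\kappa/4$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app-equivalence}. For fixed $\kappa$, Group Lasso with typical groups of size about $\log(p/k)$ thus has the same RE condition as Slope. Moreover, a group condition which holds for an exponentially small fraction of the partitions holds, at a proportional order, for nearly all of them.

The next result, proved in Appendix \ref{app-limits}, shows that the cone, the permutation and the threshold are all needed.

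\begin{prop}\label{limits}
Let $p\ge Ck$. Each of the following holds for some design satisfying Assumption \ref{asu-col}.
\begin{itemize}
\item[(i)] $\kappa(\Lambda(k))\ge1/8$, but $\kappa(\Omega(2+16k/d))\le2k/(p-1)$ for every $d$ and every partition into groups of size $d$.
\item[(ii)] $\kappa(\Gamma(k,\infty))\ge3/4$, but some $64k$ columns are linearly dependent.
\item[(iii)] $\kappa(\Gamma(k,\infty))\ge c$, but there is a set $T$ of unit vectors with $w(T)^2\le Cr$ and $\kappa(\Pi T)=0$ for every $\Pi$.
\end{itemize}
\end{prop}
By (i), the Lasso condition gives nothing beyond $m_0\asymp k$, even for the best partition. By (ii), random signs alone cannot pass squared width of order $k$, and exceptional partitions exist. By (iii), the order $k\log(p/k)$ in Theorem \ref{transfer} is optimal.

\subsection{Upper bounds for L2 estimation}

We now allow arbitrary group sizes. Fix $1\le s^*\le G$ and let $\rho=s^*\log(eG/s^*)+m_0$.

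\begin{theorem}\label{main}
Let Assumptions \ref{asu-col} and \ref{asu-re} hold, with $\rho\le c\,\kappa\,k\log(2p/k)$ and $m_0\le cm$. Take $\lambda_G=C'\sigma\sqrt{\rho/(ns^*)}$ for a suitable absolute constant $C'$. All but a fraction $2e^{-\rho}$ of the partitions with sizes $n_1,\ldots,n_G$ have the following property. For every $\beta^*$ supported on at most $s^*$ groups and every $\delta\in(0,1)$, with probability at least $1-\delta$ all solutions of \eqref{group-problem} satisfy
$$\|\hat\beta-\beta^*\|_2\le\frac{C\sigma}{\sqrt n}\left(\frac{\sqrt\rho}{\kappa}+\frac{\log(1/\delta)}{\sqrt\rho}\right).$$
\end{theorem}
The parameter $\lambda_G$ does not depend on $\delta$, so the tail bound can be integrated.

\begin{cor}\label{main-cor}
For the same partitions and signals,
$$\E\|\hat\beta-\beta^*\|_2^2\le\frac{C\sigma^2}{\kappa^2}\cdot\frac{s^*\log(eG/s^*)+m_0}{n}.$$
\end{cor}
Both results are proved in Appendix \ref{app-main}.

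\paragraph{Discussion:} Theorem \ref{transfer} applies to any regularizer. If $m=\infty$ and the unit descent directions of a convex function $f$ at $\beta^*$ have squared width at most $c\kappa r$, then with high probability $\beta^*$ is the unique minimizer of $f$ subject to $X\Pi\beta=X\Pi\beta^*$. Unlike \cite{kw,ors,mendelson}, we obtain only lower bounds on $\|X\Pi h\|_2$. We have not optimized the constants, and we do not know whether the factor $\kappa$ in the width condition is needed. For unequal groups, or groups larger than $\log(2p/k)$, we prove that our condition is sufficient and make no claim of necessity.

\paragraph{Comparison for group-sparse signals:} Let Assumptions \ref{asu-col} and \ref{asu-re} hold with $k=16k^*$ and $m=\infty$. The Lasso bound of \cite{dedieu} applies, because $\Lambda(k)\subset\Gamma(k,\infty)$. The remaining hypothesis of Theorem \ref{main} says that the Group Lasso rate is at most $c\kappa$ times the Lasso rate. So on such a design, for most partitions, the inequality between the two rates is itself enough to guarantee the smaller one. When the columns can be shuffled before the data are collected, as in compressed sensing, this holds with high probability for any prescribed partition.

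\newpage
\begin{appendices}

\section{Proof of Theorem \ref{transfer}}\label{app-transfer}

We write $A=X/\sqrt n$ and $H_S(v)=\sup_{h\in S}|\langle v,h\rangle|$. The unit balls of our norms are $B_1,B_2,B_*,B_{2,1}$. We use four classical results.
\begin{itemize}
\item[(F1)] \emph{Sudakov's inequality} \cite{lt}. A bounded set $T$ contains a Euclidean $\theta$-net of size at most $\exp(Cw(T)^2/\theta^2)$.
\item[(F2)] \emph{Generic chaining and the majorizing measure theorem} \cite{talagrand}. Suppose that $\E e^{\langle Z,h\rangle}\le e^{b^2\|h\|_2^2}$ for all $h$, and $T\subset RB_2$. For $u>0$, $H_T(Z)\le Cb\,(w(T)+uR)$ with probability at least $1-e^{-u^2}$.
\item[(F3)] \emph{Negative association} \cite{jp}. Let $f_1,\ldots,f_N$ be non-negative functions of disjoint sets of entries of a uniformly permuted vector. If all are non-decreasing, or all are non-increasing, then $\E\prod f_i\le\prod\E f_i$.
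\item[(F4)] \emph{The sharp Hausdorff--Young inequality} \cite{beckner}. For $1<q\le2$ and $q'=q/(q-1)$, the ratio $\|\hat f\|_{q'}/\|f\|_q$ on $L^q(\R^n)$ is maximized by the standard Gaussian density.
\end{itemize}

\subsection{Permutations and the sorted L1 norm}

Let $|v|_\circ=\max_jv_{(j)}/\lambda_j$. Part (b) below is a version in expectation of Lemma 1 of \cite{dedieu}; see also \cite{blt}.

\begin{lemma}\label{basic}
Let $M$ be a matrix with $p$ columns, each of L2 norm at most one.
\begin{itemize}
\item[(a)] $H_{B_*}(v)\le|v|_\circ\le2H_{B_*}(v)$.
\item[(b)] $w(MB_*)\le\E|M^T\xi|_\circ\le3$.
\item[(c)] $\E e^{\langle v,\Pi h\rangle}\le\exp(C|v|_\circ^2\|h\|_2^2)$. This also holds conditionally on $(\Pi e_i)_{i\in I}$, if $|I|\le p/2$ and $h_I=0$.
\item[(d)] If $T\subset B_2$ and $N\ge1$, then $w(M\Pi T)\le C(w(T)+\sqrt N)$ with probability at least $1-e^{-N}$.
\end{itemize}
\end{lemma}

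\begin{Proof}
(a) The first inequality follows by rearrangement. For the second,
$$jv_{(j)}\le H_{B_*}(v)\sum_{i\le j}\lambda_i\le H_{B_*}(v)\,j\sqrt{\log(2ep/j)}\le2j\lambda_jH_{B_*}(v).$$

(b) Let $v=M^T\xi$ and $Z=p^{-1}\sum_je^{v_j^2/4}$, so that $Z\ge1$ and $\E Z\le\sqrt2$. We have $v_{(j)}^2\le4\log(pZ/j)$, hence $|v|_\circ^2\le4+4\log Z/\log2$. By Jensen's inequality, $\E|v|_\circ^2\le6$.

(c) Assume $|v|_\circ=1$ and let $\pi$ be the permutation underlying $\Pi$. Averaging over the signs and using (F3),
$$\E e^{\langle v,\Pi h\rangle}=\E\prod_i\cosh(h_i|v_{\pi(i)}|)\le\prod_i\E\cosh(h_i|v_{\pi(i)}|).$$
At most $2pe^{-t^2}$ entries of $v$ have absolute value at least $t$. With or without the conditioning, $\pi(i)$ is uniform on at least $p/2$ indices, so $\P(|v_{\pi(i)}|\ge t)\le4e^{-t^2}$. Each factor is therefore at most $e^{Ch_i^2}$.

(d) By (c) and (F2), the $L^N$ norm of $H_{\Pi T}(v)$ is at most $C|v|_\circ(w(T)+\sqrt N)$ for each fixed $v$. Since $w(M\Pi T)=\E_\xi H_{\Pi T}(M^T\xi)$, Minkowski's inequality and (b) bound its $L^N$ norm by $C(w(T)+\sqrt N)$. Markov's inequality concludes.
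\end{Proof}

The next lemma turns a comparison in each fixed direction into an approximate inclusion, at no cost in the dimension. The Gaussian shift is borrowed from the proof of the dual Sudakov inequality in \cite{lt}.

\begin{lemma}\label{inclusion}
Let $(S,U)$ be a random pair of compact subsets of $\R^p$ taking finitely many values, with $U$ convex and symmetric. Let $N\ge3$, and suppose that $\P(H_S(v)>H_U(v))\le e^{-3N}$ for every $v$. Then for any fixed matrix $M$, with probability at least $1-e^{-N}$,
$$MS\subset MU+\frac{3w(MU)}{\sqrt N}B_2 .$$
\end{lemma}

\begin{Proof}
Let $D=\{z:H_{MS}(z)>H_{MU}(z)\}$. By Fubini's theorem and Markov's inequality, $\P_\xi(\xi\in D)\le e^{-2N}$ with probability at least $1-e^{-N}$. Fix such a pair $(S,U)$, and any $z$ with $\|z\|_2^2=N$. A change of measure and the Cauchy--Schwarz inequality give
$$\P_\xi(z+\xi\in D)=\P_\xi(z-\xi\in D)\le e^{N/2}\,\P_\xi(\xi\in D)^{1/2}\le e^{-N/2}<1/4 .$$
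Also $\P_\xi(H_{MU}(\xi)>3w(MU))\le1/3$. Some $\xi$ avoids all three events, and for it
$$H_{MS}(z)\le\tfrac12H_{MS}(z+\xi)+\tfrac12H_{MS}(z-\xi)\le H_{MU}(z)+3w(MU).$$
By homogeneity, $H_{MS}(z)\le H_{MU}(z)+3w(MU)\|z\|_2/\sqrt N$ for all $z$. The right side is the support function of the compact convex set in the statement.
\end{Proof}

\subsection{A small ball estimate}

All random vectors denoted $Y$ or $u$ here take finitely many values, and a prime on them denotes an independent copy. Let $\phi_Y$ be the characteristic function of $Y$, and $\Phi(Y)=\E|\phi_Y(\xi)|$. For every $y_0$,
\begin{equation}\label{fourier}
\E e^{-\|Y-y_0\|_2^2/2}=\E\big[e^{-i\langle\xi,y_0\rangle}\phi_Y(\xi)\big]\le\Phi(Y).
\end{equation}
Adding an independent vector does not increase $\Phi$. Also, $\Phi(Y)$ is at most the average of $\Phi$ over the conditional laws of $Y$ given any other variable.

The following inequality of Kolmogorov--Rogozin type preserves exponentially small probabilities in any dimension. Sharp convolution inequalities are used in a related way in \cite{bc}.

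\begin{lemma}\label{tensor}
If $Y_1,\ldots,Y_N$ are independent, $b_l>0$ and $\sum_lb_l^2=1$, then
$$\Phi\Big(\sum_lb_lY_l\Big)\le\prod_l\Big(\E e^{-\|Y_l-Y_l'\|_2^2/4}\Big)^{b_l^2/2}.$$
\end{lemma}

\begin{Proof}
Let $q'\ge2$ have conjugate exponent $q$. Let $\varphi$ be the standard Gaussian density, $W_x=\varphi(x-Y)$ and $f(x)=\E W_x$. Since $\hat f=\phi_Y\hat\varphi$, (F4) gives
$$\E\big|\phi_Y(\xi/\sqrt{q'})\big|^{q'}=\frac{\int|\hat f|^{q'}}{\int\hat\varphi^{q'}}\le\left(\frac{\int f^q}{\int\varphi^q}\right)^{1/(q-1)}.$$
By H\"older's inequality, $f(x)^q\le(\E W_x^{q/2})^{2(q-1)}(\E W_x^q)^{2-q}$. Applying it again in $x$,
$$\int f^q\le\Big(\int(\E W_x^{q/2})^2dx\Big)^{q-1}\Big(\int\varphi^q\Big)^{2-q}.$$
Completing the square shows that $\int(\E W_x^{q/2})^2dx=\E e^{-q\|Y-Y'\|_2^2/8}\int\varphi^q$. As $q\ge1$, we obtain
\begin{equation}\label{one-vector}
\E\big|\phi_Y(\xi/\sqrt{q'})\big|^{q'}\le\E e^{-\|Y-Y'\|_2^2/8}.
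\end{equation}
Finally,
$$\Phi\Big(\sum_lb_lY_l\Big)^2\le\E\prod_l|\phi_{Y_l}(b_l\xi)|^2\le\prod_l\Big(\E|\phi_{Y_l}(b_l\xi)|^{2/b_l^2}\Big)^{b_l^2}.$$
Apply \eqref{one-vector} to each factor, with $Y=\sqrt2Y_l$ and $q'=2/b_l^2$.
\end{Proof}

The next two lemmas use only the sparse eigenvalue condition
\begin{equation}\label{sparse}
\|Av\|_2^2\ge\kappa\|v\|_2^2\quad\text{for all $v$ with at most $3k$ non-zeros.}
\end{equation}

\begin{lemma}\label{cells}
Assume \eqref{sparse}. Let $N\ge k$ and $\alpha_1\ge\cdots\ge\alpha_N>0$. Let $u_1,\ldots,u_N$ be independent vectors supported on fixed disjoint sets. Suppose that $u_i-u_i'$ has at most three non-zeros, and that $\P(\|u_i-u_i'\|_2^2<2\alpha_i^2)\le1/Q$. Then
$$\Phi\Big(A\sum_iu_i\Big)\le\Big(\frac1Q+\exp\Big(-\frac{\kappa}{2k}\sum_{i>k}\alpha_i^2\Big)\Big)^{k/2}.$$
\end{lemma}

\begin{Proof}
Split the indices into $\lfloor N/k\rfloor$ consecutive blocks of size $k$ and discard the rest. Put $t^2=\sum_lk\alpha_{lk}^2$, so that $t^2\ge\sum_{i>k}\alpha_i^2$. Let $b_l=\sqrt k\,\alpha_{lk}/t$, and let $b_lY_l$ be the sum of the $Au_i$ over block $l$. Let $D_l$ count the indices of this block with $\|u_i-u_i'\|_2^2\ge2\alpha_i^2$. By \eqref{sparse},
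$$\|Y_l-Y_l'\|_2^2\ge2\kappa\alpha_{lk}^2D_l/b_l^2=2\kappa t^2D_l/k.$$
By independence, $\E e^{-\|Y_l-Y_l'\|_2^2/4}\le(1/Q+e^{-\kappa t^2/(2k)})^k$. Lemma \ref{tensor} concludes.
\end{Proof}

\begin{lemma}\label{small-ball}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Assume \eqref{sparse} and $p\ge C_0k$. Let $a\in\R^p$ satisfy $\tau(a):=(\sum_{j>k}a_{(j)}^2)^{1/2}>0$. Then for every $y_0\in\R^n$,
$$\P\big(\|A\Pi a-y_0\|_2\le c_0\sqrt\kappa\,\tau(a)\big)\le e^{-c_0r}.$$
\end{lemma}

\begin{Proof}
We may assume that $a_1\ge\cdots\ge a_p\ge0$ and, by scaling, that $\tau=\tau(a)$ satisfies $\kappa\tau^2=r$. It suffices to prove $\Phi(A\Pi a)\le e^{-cr}$, because \eqref{fourier} then gives $\P(\|A\Pi a-y_0\|_2^2\le cr)\le e^{-cr/2}$.

Let $Q=\lfloor(p/2k)^{1/4}\rfloor$ and $K=kQ^3$, so that $K(Q+1)\le p$. For $C_0$ large, $L$ is large and $Q\ge e^{L/5}\ge1600L$.

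\medskip\noindent\textbf{Case 1: $\sum_{k<i\le K}a_i^2\ge\tau^2/2$.} Choose disjoint sets $I_1,\ldots,I_K\subset\{K+1,\ldots,p\}$ of size $Q$. Draw $J_i$ uniformly in $I_i$, independently of each other and of $\Pi$. Let $\Sigma$ be the signed permutation which maps $e_i$ to $-e_{J_i}$ and $e_{J_i}$ to $-e_i$ for all $i\le K$, and fixes the other basis vectors. Then $\Pi\Sigma$ has the law of $\Pi$, and
$$\Pi\Sigma a=\Pi a+\sum_{i\le K}u_i,\qquad u_i=-(a_i+a_{J_i})\,\Pi(e_i+e_{J_i}).$$
Condition on $\Pi$. The vector $u_i-u_i'$ has at most three non-zeros, and its squared norm is at least $2a_i^2$ unless $J_i=J_i'$. Lemma \ref{cells}, applied to the indices with $\alpha_i=a_i>0$, gives
$$\Phi(A\Pi a)\le(1/Q+e^{-L/4})^{k/2}\le e^{-cr}.$$

\noindent\textbf{Case 2: $\sum_{i>K}a_i^2\ge\tau^2/2$.} We condition on the permutation $\pi$ and use the signs. As in \cite{halasz,kks}, we compare with a sum that has fewer non-zero terms. Let $\alpha^2=\tau^2/(kQ)$. For $i>K$ we have $a_i^2\le\tau^2/(K-k)\le2\alpha^2/Q^2$. For those $i>K$ with $a_i>0$, put $\ell_i=\lceil\alpha/a_i\rceil$ and $\nu_i=\ell_i^{-2}$. Then
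$$\frac{a_i^2}{4\alpha^2}\le\nu_i\le\frac1Q,\qquad\sum_i\nu_i\ge\frac{kQ}8 .$$
We can thus greedily form $N\ge kQ/20$ disjoint sets $I$ of such indices, each with $1\le\sum_{i\in I}\nu_i\le2$.

For $z\in\R^n$ let $z_i=\langle z,Ae_{\pi(i)}\rangle$. The conditional characteristic function of $A\Pi a$ is $\prod_i\cos(a_iz_i)$. Recall that $|\sin\ell x|\le\ell|\sin x|$ for positive integers $\ell$, and that $e^{-x}\le1-x/2$ on $[0,1]$. For each of our sets $I$,
$$\prod_{i\in I}|\cos(a_iz_i)|\le\exp\Big(-\frac12\sum_{i\in I}\nu_i\sin^2(\ell_ia_iz_i)\Big)\le1-\frac18\sum_{i\in I}\nu_i\big(1-\cos(2\ell_ia_iz_i)\big).$$
The right side is $\phi_{Au_I}(z)$, where $u_I$ takes each value $\pm2\ell_ia_ie_{\pi(i)}$, $i\in I$, with probability $\nu_i/16$, and is zero otherwise. It remains to bound $\Phi(A\sum_Iu_I)$ for independent $u_I$.

Each $u_I$ is non-zero with probability at least $1/8$. By Chernoff's bound, at least $N/16\ge k+kQ/400$ of them are non-zero, except with probability $e^{-N/64}\le e^{-r}$. Condition on which ones are non-zero. They remain independent. Each has a single non-zero entry, of magnitude at least $2\alpha$, whose position takes any given value with probability at most $1/Q$. Lemma \ref{cells} applies with $\alpha_i=2\alpha$ and $\sum_{i>k}\alpha_i^2\ge\tau^2/100$. Hence, for $C_0$ large,
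$$\Phi(A\Pi a)\le e^{-r}+(1/Q+e^{-L/200})^{k/2}\le e^{-cr}.$$
\end{Proof}

\subsection{Conclusion}

We first reduce to $p\ge C_0k$, with $C_0$ a large constant. If $p<C_0$, then $r\le C_0$, and the width hypothesis cannot hold for small $c$ because $w(T)^2\ge2/\pi$. If $C_0\le p<C_0k$, we replace $k$ by $\lfloor p/C_0\rfloor$. This shrinks $\Gamma(k,m)$ and divides $r$ by at most $2C_0$. In particular we may assume $L\ge16$. By \eqref{sorted}, $\Gamma(k,m)$ then contains all $3k$-sparse vectors, so \eqref{sparse} holds.

We will choose small absolute constants $\tau_0$ and then $\eta$. Let $\theta=\eta\sqrt\kappa$ and $b=\sup_{h\in T}\|h\|_1$. Taking $c\le\eta^4$ in the theorem, we have $w(T)\le\eta\theta\sqrt r$ and $b\le\eta\sqrt m$. We may assume that $T$ is closed. By (F1), it contains a $\theta$-net $T_0$ with $|T_0|\le e^{C\eta^2r}$.

\paragraph{Step 1: reduction to the net.} Define
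$$S=(T-T)\cap\theta B_2,\qquad U_0=\theta B_2\cap2bB_1\cap\theta\sqrt rB_* .$$
Then $S\subset2bB_1$ and $w(S)\le\theta\sqrt r$. Fix $v\in\R^p$. The dual of a maximum of norms is the infimal convolution of their duals. So we can write $v=v_1+v_2+v_3$ with
$$H_{U_0}(v)=\theta\|v_1\|_2+2b\|v_2\|_\infty+\theta\sqrt r\,H_{B_*}(v_3).$$
The first two terms always bound $H_{\Pi S}(v_1)$ and $H_{\Pi S}(v_2)$. By Lemma \ref{basic}(a,c) and (F2), we have $H_{\Pi S}(v_3)\le C\theta\sqrt rH_{B_*}(v_3)$ with probability at least $1-e^{-3r}$. Lemma \ref{inclusion} therefore applies to $(\Pi S,U)$ with $N=r$ and $U=C_1U_0$, for an absolute constant $C_1\ge1$. Lemma \ref{basic}(b) gives $w(AU)\le3C_1\theta\sqrt r$. Hence, with probability at least $1-e^{-r}$,
$$A\Pi S\subset AU+9C_1\theta B_2 .$$
On this event, if some $h\in T$ has $\|A\Pi h\|_2\le\theta$, then its nearest point $a\in T_0$ satisfies
$$A\Pi a\in W:=AU+10C_1\theta B_2 .$$
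The set $W$ is convex and deterministic. We claim that
\begin{equation}\label{pointwise}
\P(A\Pi a\in W)\le e^{-c_0r/2}\qquad\text{for every }a\in T.
\end{equation}
Given this, $\kappa(\Pi T)\ge\eta^2\kappa$ except with probability $e^{-r}+e^{C\eta^2r-c_0r/2}\le e^{-cr}$, which proves the theorem. To prove \eqref{pointwise} we separate spread and nearly sparse vectors, as in \cite{rv}.

\paragraph{Step 2: vectors with $\tau(a)\ge\tau_0$.} By (F1), $AU$ is covered by $\exp(C\eta^2r/\tau_0^2)$ balls of radius $c_0\tau_0\sqrt\kappa/2$. For $\eta$ small, $W$ is thus covered by at most $e^{c_0r/2}$ balls of radius $c_0\tau_0\sqrt\kappa$. Lemma \ref{small-ball} and a union bound give \eqref{pointwise}.

\paragraph{Step 3: vectors with $\tau(a)<\tau_0$.} Let $I$ index the $k$ largest entries of $a$ in absolute value, and condition on $(\Pi e_i)_{i\in I}$. We show that the event $\mathcal E=\{A\Pi a\in W\}$ has conditional probability at most $e^{-r}$. Suppose not, and let $z=\E[\Pi a_{I^c}\mid\mathcal E]$. Then $\|z\|_2\le\tau_0$ and $\|z\|_1\le\|a_{I^c}\|_1$. Choose $v$ with $|v|_\circ=1$ and $\langle v,z\rangle=\|z\|_*$. For $t>0$, Jensen's inequality and Lemma \ref{basic}(c) give
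$$e^{t\|z\|_*}\le e^r\,\E e^{t\langle v,\Pi a_{I^c}\rangle}\le e^{r+Ct^2\tau_0^2}.$$
Taking $t=\sqrt r/\tau_0$ yields $\|z\|_*\le C\tau_0\sqrt r$.

Since $W$ is convex, it contains $A(\Pi a_I+z)$. So there is $u\in U$ such that $h=\Pi a_I+z-u$ has $\|Ah\|_2\le10C_1\eta\sqrt\kappa$. By \eqref{sorted}, $\|a_I\|_*\le\frac54\sqrt r$. For $\tau_0$ and $\eta$ small,
\begin{align*}
\|h\|_2&\ge1-2\tau_0-C_1\eta\ge\tfrac34,\\
\|h\|_*&\le(\tfrac54+C\tau_0+C_1\eta)\sqrt r\le\tfrac32\sqrt r,\\
\|h\|_1&\le(1+2C_1)b\le\tfrac34\sqrt m .
\end{align*}
Thus $h\in\Gamma(k,m)$ and $\|Ah\|_2\ge\frac34\sqrt\kappa$. This is a contradiction once $10C_1\eta<3/4$. \hfill$\square$

\section{Proof of Theorem \ref{equivalence}}\label{app-equivalence}

For an integer $1\le s\le G$, let $V_s=B_2\cap\sqrt sB_{2,1}$, and let $m_s$ be the total size of the $s$ largest groups. For any group sizes,
\begin{equation}\label{group-width}
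w(V_s)\le4\sqrt{m_s+s\log(eG/s)},\qquad V_s\subset2\sqrt{m_s}\,B_1 .
\end{equation}
Indeed, if $J$ indexes the $s$ groups of $\xi$ of largest norm, then $H_{V_s}(\xi)\le\|\xi_J\|_2+\sqrt s\max_{g\notin J}\|\xi_g\|_2\le2\|\xi_J\|_2$. Gaussian concentration gives $\E\|\xi_J\|_2\le\sqrt{m_s}+(2\log\binom Gs)^{1/2}$, which proves the first bound. The second follows from
$$\|h\|_1\le\sum_g\sqrt{n_g}\|h_g\|_2\le\sqrt{m_s}\|h\|_2+\sqrt{m_s/s}\,\|h\|_{2,1}.$$
The sets $V_s$ and $\Omega(s)$ are invariant under sign changes. Their images under $\Pi$ are therefore the corresponding sets for a uniformly random partition with the same sizes.

Under the hypotheses of the theorem, $L$ is as large as we wish, $1/\kappa\le e^{L/2}$, and $G=p/d\ge ke^L/(2L)\ge k$.

\paragraph{Proof of the first statement:} If $d\le2$, then $\Omega(s)\subset\Lambda(2s)\subset\Gamma(k,kd)$ for every partition. If $d\ge3$, Assumption \ref{asu-re} holds with $m=kd$. For $s\le c\kappa k$ we have $m_s=sd\le cm$, and
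$$m_s+s\log(eG/s)\le c\kappa k\Big(L+\log\frac{ep}{c\kappa k}\Big)\le c\,\big(3+\log(e/c)\big)\,\kappa r .$$
For $c$ small, \eqref{group-width} shows that Theorem \ref{transfer} applies to the unit vectors of $\Omega(s)$.

\paragraph{Proof of the second statement:} Let $S=B_2\cap2\sqrt rB_*\cap\sqrt{kd}\,B_1$, and let $V=V_k$ for a uniformly random partition. Let $N=C_2r/\kappa$, with $C_2\ge1$ chosen below. We first prove that, for every $v$,
\begin{equation}\label{reverse}
\P\big(H_S(v)>10H_V(v)\big)\le e^{-3N}.
\end{equation}
This is in the spirit of \cite{ks}, where symmetric norms arise from averages over permutations.

Write $t=H_V(v)$. Since $V$ contains all unit vectors supported on $k$ groups, $t^2\ge\sum_{j\le k}v_{(j)}^2$. For $j\ge k$ define
$$\ell_j=\min\Big\{d,\ \max\Big(1,\Big\lfloor\frac{L}{8\lambda_j^2}\Big\rfloor\Big)\Big\}\ \ge\ \min\Big\{d,\ \frac{L}{16\lambda_j^2}\Big\}.$$
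Fix an index $j\ge k$ which maximizes $\ell_jv_{(j)}^2$, and let $\ell=\ell_j$. We claim that $t^2\ge k\ell v_{(j)}^2$ with probability at least $1-e^{-3N}$. If $\ell=1$, this always holds.

If $\ell\ge2$, then $\ell\lambda_j^2\le L/8$, and so $j\ge2pe^{-L/16}\ge2L\ge2\ell$. Fix a set of $j$ largest entries of $v$ in absolute value. Generate the partition by permuting the entries and cutting them into consecutive groups. Call a group good if its first $\ell$ entries belong to the fixed set. This has probability at least $(j/2p)^\ell=e^{-\ell\lambda_j^2}\ge e^{-L/8}$. The expected number $\mu$ of good groups thus satisfies, for $L$ large,
$$\mu\ge\frac{ke^{7L/8}}{2L}\ge24C_2\,kL\,e^{L/2}\ge24N.$$
By (F3), Chernoff's lower tail bound applies to this count. So at least $\mu/2\ge k$ groups are good, except with probability $e^{-\mu/8}\le e^{-3N}$. Restricting $v$ to $k$ good groups proves the claim.

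On this event, every $i\ge k$ satisfies $v_{(i)}\le t/\sqrt{k\ell_i}\le t/\sqrt{kd}+4t\lambda_i/\sqrt r$. Hence, for $h\in S$,
$$|\langle v,h\rangle|\le\sum_iv_{(i)}h_{(i)}\le t\|h\|_2+\frac{t\|h\|_1}{\sqrt{kd}}+\frac{4t\|h\|_*}{\sqrt r}\le10t,$$
which proves \eqref{reverse}.

Now fix a unit vector $h\in\Gamma(k,kd)$, so that $h\in S$. Let $M$ be obtained by appending the row $h^T$ to $A$ and dividing by $\sqrt2$. Its columns have norm at most one. By \eqref{group-width} and Lemma \ref{basic}(d), $w(MV)\le C\sqrt r$ with probability at least $1-e^{-r}$. We apply Lemma \ref{inclusion} to $(S,10V)$ and take $C_2$ large. With probability at least $1-2e^{-r}$, there is $\tilde h\in10V$ with $\sqrt2\|M(h-\tilde h)\|_2\le\sqrt\kappa/4$. Then
$$\|A(h-\tilde h)\|_2\le\sqrt\kappa/4,\qquad\|\tilde h\|_2\ge\langle h,\tilde h\rangle\ge3/4 .$$
As $\|\tilde h\|_{2,1}\le10\sqrt k$, we get $\tilde h\in\Omega(200k)$. By hypothesis, some partition in this event also has $\kappa(\Omega(200k))\ge\kappa$. Therefore $\|Ah\|_2\ge\frac34\sqrt\kappa-\frac14\sqrt\kappa=\frac12\sqrt\kappa$. \hfill$\square$

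\section{Proof of Proposition \ref{limits}}\label{app-limits}

(i) Let $n=p$, $b=2\sqrt k$ and
$$Ah=2^{-1/2}\Big(h_1-b^{-1}\sum_{j\ge2}h_j,\ h_2,\ldots,h_p\Big).$$
The columns have norm at most one. On $\Lambda(k)$ we have $\sqrt2\|Ah\|_2\ge\|h\|_2-\|h\|_1/b\ge\|h\|_2/2$. Now take $h=e_1+\frac b{p-1}\sum_{j\ge2}e_j$. Then $\|h\|_2\ge1$ and $\|Ah\|_2^2=2k/(p-1)$. For any partition into groups of size $d$,
$$\|h\|_{2,1}\le1+b\sqrt{G/(p-1)}\le1+\sqrt{8k/d},$$
so $h\in\Omega(2+16k/d)$.

\medskip\noindent
(ii) Let $u$ be a unit vector with $64k$ equal non-zero entries, and let $A=I-uu^T$. For $p/k$ large, $\lambda_{64k}^2\ge L/4$. On $\Gamma(k,\infty)$ we then have $|\langle u,h\rangle|\le\|h\|_*/(8\sqrt k\lambda_{64k})\le\|h\|_2/2$, so $\|Ah\|_2^2\ge\frac34\|h\|_2^2$. On the other hand, $Au=0$.

\medskip\noindent
(iii) Let $n=\lceil Cr\rceil$, which is less than $p$ for $p/k$ large, and let $2X$ have independent standard Gaussian entries. Assumption \ref{asu-col} fails with probability at most $pe^{-n/2}$, which is small because $r\ge\log(2p)$. Gordon's theorem \cite{gordon} states that, for a set $T'$ of unit vectors, $\inf_{T'}\|2Xh\|_2\ge\sqrt{n-1}-w(T')-t$ with probability at least $1-e^{-t^2/2}$. The unit vectors of $\Gamma(k,\infty)$ have width at most $6\sqrt r$ by Lemma \ref{basic}(b). So some realization satisfies Assumption \ref{asu-col} and $\kappa(\Gamma(k,\infty))\ge c$. Let $T$ be the unit sphere of a subspace of dimension $n+1$. Then $w(T)^2\le n+1$, and $\Pi T$ always meets the kernel of $X$. \hfill$\square$

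\section{Proof of Theorem \ref{main} and Corollary \ref{main-cor}}\label{app-main}

Write $s=s^*$. The unit vectors of $\Omega(36s)$ lie in $6V_s$, so by \eqref{group-width} Theorem \ref{transfer} applies to them. Its failure probability is at most $e^{-\rho}$ when the constant in the hypothesis on $\rho$ is small. Together with Lemma \ref{basic}(d) for $N=\rho$, this shows that all but a fraction $2e^{-\rho}$ of the partitions satisfy
\begin{equation}\label{good}
\kappa(\Omega(36s))\ge c\kappa,\qquad w(AV_s)\le C\sqrt\rho .
\end{equation}
Fix such a partition and let $u=\sqrt{\log(1/\delta)}$. We apply (F2) to $\epsilon$ and the set $AV_s\cap(\sqrt\rho/u)B_2$. By homogeneity, with probability at least $1-\delta$, every $h\in\R^p$ satisfies
\begin{equation}\label{noise}
|\langle\epsilon,Ah\rangle|\le C_3\sigma\max\left\{\sqrt\rho\,\|h\|_2,\ \sqrt{\rho/s}\,\|h\|_{2,1},\ u\|Ah\|_2\right\}.
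\end{equation}
Take $\lambda_G=4C_3\sigma\sqrt{\rho/(ns)}$, and let $\nu=2C_3\sigma u/\sqrt n$ and $h=\hat\beta-\beta^*$. We compare the objective at $\hat\beta$ and at $\beta^*$. Since $\beta^*$ is supported on at most $s$ groups,
$$\|Ah\|_2^2\le\frac2{\sqrt n}\langle\epsilon,Ah\rangle+\lambda_G\big(2\sqrt s\|h\|_2-\|h\|_{2,1}\big).$$
Bounding the maximum in \eqref{noise} by the sum, and using $2\nu\|Ah\|_2\le\nu^2+\|Ah\|_2^2$, we obtain
$$\|Ah\|_2^2+\lambda_G\|h\|_{2,1}\le5\lambda_G\sqrt s\|h\|_2+\nu^2 .$$
If $\nu^2\ge\lambda_G\sqrt s\|h\|_2$, then $\|h\|_2\le C_3\sigma\log(1/\delta)/\sqrt{n\rho}$. Otherwise the right side is at most $6\lambda_G\sqrt s\|h\|_2$, so $h\in\Omega(36s)$. Then \eqref{good} gives $c\kappa\|h\|_2\le6\lambda_G\sqrt s=24C_3\sigma\sqrt{\rho/n}$. This proves Theorem \ref{main}.

Neither the estimator nor the set of partitions depends on $\delta$. So $\|h\|_2$ is stochastically dominated by $C\sigma n^{-1/2}(\sqrt\rho/\kappa+Z/\sqrt\rho)$, where $Z$ is a standard exponential variable. Since $\E Z^2=2$, $\rho\ge1$ and $\kappa\le1$, Corollary \ref{main-cor} follows. \hfill$\square$

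\end{appendices}
\end{document}
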